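# Boundary-Entropy Approximation Algorithms for Hybrid and Overlapping Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A community may be attached to the rest of a network through a few shared members and a long tail of stray edges. Ameranis et al. (2022) modeled such boundaries by the hybrid ratio-cut problem, $\lambda$-HCUT, and gave an $O(\log n)$-approximation using polylogarithmically many maximum flows. We show that $\log n$ can be replaced by $1+H$, still with polylogarithmically many flows. Here $H\le\log n$ is the Shannon entropy of the distribution of the optimal boundary's cost over the vertices. With $n^\delta$ flows, for any fixed $\delta>0$, the ratio becomes $O(\sqrt{1+H})$. These bounds hold for arbitrary weights, and they can be constant even when the optimal boundary has polynomially many elements. For the overlap-constrained problem, we approximate the edge term within $O(\sqrt{\log n})$, while exceeding the overlap budget by a factor that depends only on the number of shared vertices.

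## 1. Introduction

Ratio cuts evaluate a cluster by dividing the cost of its boundary by its size. When clusters may overlap, the boundary consists of shared vertices as well as cut edges. Ameranis et al. (2022) introduced two objectives for this setting. The first, $\lambda$-HCUT, charges for both parts of the boundary. The second, $\epsilon$-ORC, charges for the edges and limits the overlap. Their main result, Theorem 2 of that paper, approximates $\lambda$-HCUT within $O(\log n)$ on $n$-vertex graphs, in the time of polylogarithmically many maximum flows.

This guarantee deteriorates as the network grows, however simple the optimal cluster is. Guarantees in terms of the number $k$ of boundary elements (Anand et al., 2024) avoid that problem, but they are sensitive to noise. Suppose a community shares ten vertices with its surroundings and also has $\sqrt n$ stray edges, which make up a $1/\log n$ fraction of its boundary cost. Then $\log k=\Theta(\log n)$, although ten vertices account for almost all of the cost.

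> **Question 1.** *Can hybrid ratio cuts be approximated within a factor that (i) depends only on the optimal boundary, (ii) is insensitive to a long tail of cheap boundary elements, and (iii) is achieved in almost-linear time?*

We answer all three parts affirmatively.

**Entropy-sensitive guarantees.** Charge each boundary element to a vertex that it touches, and rank the vertices by their charges. With polylogarithmically many flows, our algorithm loses a factor $O(\log 2i)$ on the $i$-th charge. With $n^\delta$ flows, it loses $O(\sqrt{\log 2i})$. This gives the ratios $O(1+H)$ and $O(\sqrt{1+H})$, both constant in the example above. When $H=\Theta(\log n)$, we recover the known tradeoff between flows and approximation. We do not improve the worst-case $O(\sqrt{\log n})$ bound.

**Algorithm design.** The proof has two main ingredients.

- *Capping vertex costs.* If every vertex can be deleted at a small price, the largest charges of the optimum become negligible. A balanced cut under these prices identifies a small set of vertices. Routing the vertex measure to that set either gives a balanced cut under the next prices, or concentrates the measure on few terminals. After $O(\log\log n)$ stages, the caps are gone.
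- *Cut finding with few terminals.* We give a flow-based algorithm whose loss depends only on the number of terminals inside the unknown optimal set. A pair of terminals with an exceptionally long random projection is unlikely to lie inside that set, and we use this fact as a constraint.

## 2. Related work

**Guarantees in terms of $n$.** The best known polynomial-time ratio is $O(\sqrt{\log n})$, due to Arora et al. (2009) for edge cuts and Feige et al. (2008) for vertex cuts. The cut-matching game gives $O(\log n)$ with polylogarithmically many flows (Khandekar et al., 2009; Orecchia et al., 2008). Spalding-Jamieson (2026) improved that game's ratio to $O(\log n/\log\log n)$, which beats our bound for polylogarithmically many flows when $H$ is close to $\log n$.

Sherman (2009) obtained $O(\sqrt{\log n/\delta})$ with $\widetilde O(n^\delta)$ flows. Lau et al. (2024) extended this tradeoff to directed and vertex expansion, and Kolmogorov & Spalding-Jamieson (2026) treat balanced separators.

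**Guarantees in terms of the optimal cut.** The closest work is that of Anand et al. (2024), on unweighted graphs whose optimal cut has $k$ elements. For edge cuts, they obtain $O(\log k)$ in polynomial time and $O(\log^2k)$ in almost-linear time. For vertex cuts of sparsity $\phi$, their bounds have $\log k+\log\log(n\phi)$ in place of $\log k$. Feige et al. (2008) obtain $O(\sqrt{\log k})$ when the optimum is balanced. Since $H\le\log k$, our results strengthen these sparsest-cut bounds.

**Sources of the techniques.** Reducing to few terminals is also the plan of Anand et al. (2024). They build on the sample sets of Feige & Mahdian (2006), whereas we use capped costs. Our multiplicative-weights framework and its case analysis follow Arora & Kale (2016). Chaining matchings along correlated Gaussian directions, analyzed by reverse hypercontractivity, is due to Sherman (2009). Lemma 8 below is a variant of his chaining theorem, for which we give a direct proof. Kolmogorov (2023) used such chains as violated triangle inequalities. Chang et al. (2024) give a different localization of the argument of Arora et al. (2009), in terms of the growth of metric balls.

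## 3. Overlapping Objectives and Boundary Entropy

Let $G=(V,E,w,\mu)$ be an undirected graph, with $n=|V|$ and $m=|V|+|E|$. We assume that all $w_e$, $\mu_v$ and $\lambda\mu_v$ are nonnegative integers bounded by $W$. Logarithms are to base 2. For a measure $\nu$ on $V$ and $U\subseteq V$, write $\bar U=V\setminus U$ and $\underline\nu(U)=\min\{\nu(U),\nu(\bar U)\}$.

Following Ameranis et al. (2022), an *overlapping partition* $[S,T]$ is a pair of sets with $S\cup T=V$. We require both sets to have positive measure. The *cut edges* are those joining $S\setminus T$ to $T\setminus S$. Put

$$
q_E[S,T]=\frac{w(E(S\setminus T,T\setminus S))}{\min\{\mu(S),\mu(T)\}},\qquad
q_V[S,T]=\frac{\mu(S\cap T)}{\min\{\mu(S),\mu(T)\}}.
$$

The $\lambda$-HCUT problem minimizes $q_\lambda=q_E+\lambda q_V$. The $\epsilon$-ORC problem minimizes $q_E$ subject to $q_V\le\epsilon$.

### 3.1. Charging the Boundary to Vertices

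**Definition 1.** A *charging* of $[S,T]$ assigns $\lambda\mu_v$ to each $v\in S\cap T$, assigns the weight of each cut edge to one of its endpoints, and lists the vertices in some order. Let $\ell_i$ be the total assigned to the $i$-th vertex. The *boundary entropy* $H[S,T]$ is the minimum, over all chargings, of the Shannon entropy of the distribution $(\ell_i/\sum_j\ell_j)_i$. It is zero if the boundary has zero cost.

The entropy is at most $\log n$. It is also at most $\log k$ whenever some $k$ vertices contain the overlap and touch every cut edge.

## 4. Entropy-Sensitive Approximation Algorithms

Our algorithms take a flow budget $B\ge2$. Define

$$
\alpha(i)=\sqrt{\log 2i}+\frac{\log 2i}{\sqrt{\log B}}.
$$

A *flow* means an $s$-$t$ maximum-flow computation on $O(n)$ nodes and $O(m)$ arcs, with integer capacities at most $\mathrm{poly}(nW)$. Arithmetic operations and Gaussian samples have unit cost. Our main result is the following.

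**Theorem 1.** *Given $G$, $\lambda$ and $B$, a randomized algorithm outputs an overlapping partition $[S,T]$ such that, with high probability, for every $[S^\star,T^\star]$ and every charging $(\ell_i)$ of it,*

$$
q_\lambda[S,T]\le O(1)\cdot\frac{\sum_{i=1}^n\alpha(i)\,\ell_i}{\min\{\mu(S^\star),\mu(T^\star)\}}. \tag{1}
$$

*The algorithm uses $B\cdot\mathrm{polylog}(nW)$ flows and $mB\cdot\mathrm{polylog}(nW)$ additional time.*

**Corollary 2.** *Let $H=H[S^\star,T^\star]$ and $r=\max\{1,|S^\star\cap T^\star|\}$. The output of Theorem 1 satisfies*

$$
q_\lambda[S,T]\le O\Big(\sqrt{1+H}+\frac{1+H}{\sqrt{\log B}}\Big)\,q_\lambda[S^\star,T^\star] \tag{2}
$$

*and*

$$
q_\lambda[S,T]\le O(\alpha(n))\,q_E[S^\star,T^\star]+O(\alpha(r))\,\lambda q_V[S^\star,T^\star]. \tag{3}
$$

For polynomially bounded weights, a flow takes $m^{1+o(1)}$ time (Chen et al., 2022; van den Brand et al., 2023). Thus $B=2$ gives ratio $O(1+H)$ in almost-linear time, and $B=n^\delta$ gives ratio $O(\sqrt{(1+H)/\delta})$ for $0<\delta\le1$.

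The two separate factors in (3) yield a bicriteria guarantee for $\epsilon$-ORC.

**Theorem 3.** *Given $\epsilon\in[1/\mu(V),1]$ and $1\le r\le n$, within the resource bounds of Theorem 1 one can find, with high probability, a partition $[S,T]$ such that*

$$
q_V[S,T]\le O(\alpha(r))\,\epsilon,\qquad q_E[S,T]\le O(\alpha(n))\,q_E[S^\star,T^\star]
$$

*for every $[S^\star,T^\star]$ with $q_V[S^\star,T^\star]\le\epsilon$ and $|S^\star\cap T^\star|\le r$.*

For comparison, Theorem 3 of Ameranis et al. (2022) states an overlap factor of $1+\max_{u,v}\mu_u/\mu_v$. Ours does not depend on the weights, but it can be larger when they are nearly uniform.

### 4.1. Cover Functions and Routing

Let $\partial U=E(U,\bar U)$. Given nonnegative costs on vertices and edges, the associated *cover function* maps $U\subseteq V$ to

$$
\min_{C\subseteq V}\ \Big(\text{cost of }C\ +\ \text{cost of the edges of }\partial U\text{ with no endpoint in }C\Big).
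$$

We call a minimizer $C$ an *optimal cover*. A *cut function* is a sum of at most two cover functions. Every cut function is symmetric under complementation.

Let $f$ be the cover function with costs $\lambda\mu_v$ and $w_e$. If $C$ is an optimal cover for $f(U)$ and $\underline\mu(U)>0$, then

$$
q_\lambda[U\cup C,\bar U\cup C]\le f(U)/\underline\mu(U). \tag{4}
$$

We access cut functions through the following primitive, proved in Appendix A.1.

**Lemma 4.** *Let $h$ be a cut function. Let $p,p'\in[0,\infty]^V$, with $p_v,p'_v$ never both infinite. Using one maximum flow and $O(m\log m)$ further time, `Route`$(h,p,p')$ returns a set $U$, its optimal covers, and a nonnegative $V\times V$ matrix $D$ with $O(m)$ nonzero entries, such that:*

1. *the row sums of $D$ are at most $p$, and its column sums are at most $p'$;*
2. *the sum of its entries is $|D|=h(U)+p(\bar U)+p'(U)$;*
3. *$\sum_{x\in X,\,y\notin X}D_{xy}\le h(X)$ for every $X\subseteq V$.*

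In particular, infinite $p$ on $Y$ and infinite $p'$ on $\bar Y$ give an optimal cover of a prescribed set $Y$.

### 4.2. Cut Finding with Few Terminals

Fix $b=2^{-16}$. The next theorem describes the procedure `TerminalCut`, which is specified in Appendix A.2 and analyzed in Appendix B.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. The input to `TerminalCut` is a measure $\nu$, a set $Z$ with $\nu(Z)\ge(1-2b)\nu(V)$, cut functions $g,h$, a number $s\ge2$, and an integer $1\le R\le\sqrt{\log s}$. The procedure either fails or returns*

- *(i) a set $U$ with $g(U)<\underline\nu(U)$, or*
- *(ii) a set $Y$ with $h(Y)+b\,\nu(V)\le\underline\nu(Y)$.*

*It fails with probability at most $1/2$ if some set $A$ satisfies*

$$
0<\nu(A)\le\tfrac23\nu(V),\quad |A\cap Z|\le s,\quad g(A)\le c_0\nu(A),\quad h(A)\le\frac{c_0R}{\log s}\,\nu(A). \tag{5}
$$

*It uses $2^{O(R^2)}\mathrm{polylog}(ns)$ calls to `Route` and $m\,2^{O(R^2)}\mathrm{polylog}(ns)$ additional time.*

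The total number of terminals is unrestricted. Moreover, only $h$ has to be logarithmically small on $A$. We will therefore put the true costs in $g$ and the capped costs in $h$.

### 4.3. Reduction by Capping Vertex Costs

Fix a partition $[S^\star,T^\star]$ and a charging that minimize the right side of (1), with $\mu(S^\star)\le\mu(T^\star)$. We first dispose of two cases.

The partition $[\{v\},V]$ has value $\lambda$ whenever $\mu_v>0$. It satisfies (1) if $\lambda=0$ or if $\mu(S^\star\cap T^\star)\ge\mu(S^\star)/2$. For $\lambda>0$, a partition of cost zero can be found, if one exists, by deleting the zero-weight edges and zero-measure vertices and testing connectivity.

We may thus assume that $\sum_i\ell_i\ge1$ and that $A=S^\star\setminus T^\star$ satisfies

$$
\mu(S^\star)/2<\mu(A)\le\mu(V)/2. \tag{6}
$$

**Scales.** Let $k_0=0$ and $k_j=2^{2^j}$ for $j\ge1$. Let $J\ge0$ be the least integer with $k_{J+1}\ge n$. For a small absolute constant $c_1>0$, put

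$$
R_j=\max\Big\{1,\Big\lfloor\min\{2^{j/2},c_1\sqrt{\log B}\}\Big\rfloor\Big\},\qquad a_j=\frac{2^j}{R_j},\qquad t_j=\sum_{i>k_j}\ell_i.
$$

Then $1\le a_j\le2^j$ and $a_j=O(2^{j/2}+2^j/\sqrt{\log B})$. Summing geometric series gives

$$
\Lambda:=\sum_{j=0}^Ja_jt_j=\sum_i\ell_i\sum_{j\le J:\,k_j<i}a_j=O\Big(\sum_i\alpha(i)\ell_i\Big). \tag{7}
$$

**Guesses.** The algorithm guesses powers of two $\hat\Lambda\in[\Lambda,2\Lambda)$ and $\hat\mu\in[\mu(A),2\mu(A))$. It also guesses the integers

$$
n_j=\big\lceil(J+1)a_jt_j/\hat\Lambda\big\rceil,\qquad 0\le j\le J.
$$

These sum to at most $2(J+1)$, so there are at most $8^{J+1}=O(\log^3n)$ possible sequences. Altogether there are $\mathrm{polylog}(nW)$ guesses, and we try them all. Put $\beta_j=2^{-j}+n_j/(J+1)$. For the correct guess,

$$
\sum_j\beta_j\le4,\qquad a_jt_j\le\beta_j\hat\Lambda. \tag{8}
$$

**Capped costs.** Set $\theta_0=\infty$ and $\theta_j=\beta_j\hat\Lambda/(a_jk_j)$ for $1\le j\le J$. Let $f_j$ be the cover function with vertex costs $\min\{\lambda\mu_v,\theta_j\}$ and edge costs $w_e$. Thus $f_0=f$. For a large integer constant $C_0$, define

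$$
\phi=\frac{C_0\hat\Lambda}{\hat\mu},\qquad h_j=\frac{f_j}{\beta_j\phi},\qquad g_j=\frac f\phi+h_j,\qquad s_j=\frac{8C_0}{b}\,k_{j+1}^3.
$$

**Algorithm 1** (one guess). For $j=J,J-1,\dots,0$:

1. If $j=J$, set $\nu=\mu$ and $Z=V$, and go to Step 5.
2. Compute an optimal cover $C$ for $f_{j+1}(Y_{j+1})$, and let $F=\{v\in C:\lambda\mu_v>\theta_{j+1}\}$. Obtain $(U,D)$ from `Route`$(h_j,\mu,p')$, where $p'$ is infinite on $F$ and zero elsewhere.
3. If $|D|<(1-b)\mu(V)$, let $Y_j$ be the set of largest measure among $U\cap Y_{j+1}$, $U\setminus Y_{j+1}$ and $\bar U$. Proceed to the next $j$.
4. Otherwise set $\nu_x=\mu_x-\sum_yD_{xy}+\sum_yD_{yx}$ and $Z=\{x\in F:\nu_x\ge b\mu(V)/|F|\}$.
5. Run `TerminalCut`$(\nu,Z,g_j,h_j,s_j,R_j)$ until it succeeds, abandoning the guess after $O(\log n)$ failures. On outcome (i), return its set. On outcome (ii), call its set $Y_j$.

If the loop finishes, return $Y_0$.

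Whenever Step 5 is reached, $\nu(V)=\mu(V)$. Applying Lemma 4(3) to $X$ and to $\bar X$ also gives

$$
|\nu(X)-\mu(X)|\le h_j(X)\qquad\text{for all }X\subseteq V. \tag{9}
$$

In Step 4, the set $F$ has $\nu$-measure at least $(1-b)\mu(V)$, of which at most $b\mu(V)$ lies outside $Z$. So $Z$ is a valid input to `TerminalCut`. The condition $R_j^2\le\log s_j$ holds because $R_j^2\le2^j$.

**Lemma 6.** *Every set $Y_j$ computed by Algorithm 1 satisfies*

$$
\underline\mu(Y_j)\ge b\mu(V),\qquad f_j(Y_j)\le\phi\,\mu(V)\sum_{i=j}^J\beta_i.
$$

*Proof.* Suppose $Y_j$ comes from Step 5. Outcome (ii) and (9) give the first inequality. Outcome (ii) also gives $h_j(Y_j)\le\mu(V)$, which implies the second.

Suppose $Y_j$ comes from Step 3. By Lemma 4(2), the set $U$ avoids $F$, and

$$
h_j(U)+\mu(\bar U)<(1-b)\mu(V).
$$

By this inequality and induction, each of the three candidate sets has measure at most $(1-b)\mu(V)$. The largest has measure at least $\mu(V)/3$. This proves the first inequality.

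For the second, let $C_U$ be an optimal cover for $f_j(U)$, and use $C_U\cup(C\setminus F)$ as a cover for $Y_j$. An edge of $\partial Y_j$ either lies in $\partial U$, or lies in $\partial Y_{j+1}$ and has both endpoints in $U$. In the first case it is covered by $C_U$ or paid for in $f_j(U)$. In the second it has no endpoint in $F$, so it is covered by $C\setminus F$ or paid for in $f_{j+1}(Y_{j+1})$. Each vertex of $C\setminus F$ already contributes its full cost $\lambda\mu_v$ to $f_{j+1}(Y_{j+1})$. Hence

$$
f_j(Y_j)\le f_j(U)+f_{j+1}(Y_{j+1})\le\beta_j\phi\,\mu(V)+f_{j+1}(Y_{j+1}),
$$

and induction completes the proof. ∎

**Lemma 7.** *For the correct guess and sufficiently large $C_0$, the set $A$ satisfies (5) in every call to `TerminalCut`.*

*Proof.* As a cover for $A$, take $S^\star\cap T^\star$ together with the first $k_j$ vertices of the charging. The uncovered edges of $\partial A$ and the overlap vertices outside the first $k_j$ are all charged to later vertices, so together they cost at most $t_j$. The first $k_j$ vertices cost at most $\beta_j\hat\Lambda/a_j$ in $f_j$. By (8), $f_j(A)\le2\beta_j\hat\Lambda/a_j$. Also $f(A)\le t_0\le\hat\Lambda$. Therefore

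$$
h_j(A)\le\frac{4\mu(A)}{C_0a_j},\qquad g_j(A)\le\frac{6\mu(A)}{C_0}.
$$

For $C_0\ge16$, inequality (9) gives $\frac34\mu(A)\le\nu(A)\le\frac54\mu(A)$. Together with (6), this proves the first condition of (5).

Since $\log s_j\le(25+\log C_0)2^j$, we obtain

$$
g_j(A)\le\frac8{C_0}\nu(A),\qquad h_j(A)\le\frac{6(25+\log C_0)}{C_0}\cdot\frac{R_j}{\log s_j}\,\nu(A).
$$

These give the last two conditions for large $C_0$.

It remains to count terminals. For $j=J$, we have $|A\cap Z|\le n\le s_J$. For $j<J$, each vertex of $F$ contributes $\theta_{j+1}$ to $f_{j+1}(Y_{j+1})$, so Lemma 6 gives $|F|\le4\phi\mu(V)/\theta_{j+1}$. By the definition of $Z$,

$$
|A\cap Z|\le\frac{\nu(A)\,|F|}{b\mu(V)}\le\frac{8\hat\mu\phi}{b\,\theta_{j+1}}=\frac{8C_0}{b}\cdot\frac{a_{j+1}k_{j+1}}{\beta_{j+1}}\le s_j.
$$

The last step uses that $a_{j+1}$ and $1/\beta_{j+1}$ are both at most $2^{j+1}\le k_{j+1}$. ∎

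*Proof of Theorem 1.* Run Algorithm 1 for every guess, and convert each returned set to a partition by (4). Output the best partition found, including those from the two cases handled at the start of this subsection.

By Lemma 7 and Theorem 5, with high probability the correct guess is not abandoned. If it returns a set $U$ in Step 5, then (9) gives

$$
f(U)/\phi+h_j(U)<\underline\nu(U)\le\underline\mu(U)+h_j(U),
$$

so $f(U)<\phi\,\underline\mu(U)$. Otherwise it returns $Y_0$, and Lemma 6 gives $f(Y_0)\le(4\phi/b)\,\underline\mu(Y_0)$. In both cases the output has value $O(\phi)=O(\Lambda/\mu(A))$. Now (6) and (7) give (1).

There are $\mathrm{polylog}(nW)$ calls to `TerminalCut`, each with $s_j=\mathrm{poly}(n)$. For small enough $c_1$, the factor $2^{O(R_j^2)}$ is $O(B)$.

Finally, the costs in one stage have a common denominator bounded by $\mathrm{poly}(nW)$. By integrality of maximum flows, the same holds for $\nu$. The supplies used by `TerminalCut` require only a further factor of $1/b$. Thus every flow network can be scaled to have integer capacities at most $\mathrm{poly}(nW)$. ∎

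## References

Ameranis, K., Orecchia, L., Talwar, K., and Tsourakakis, C. Practical nearly-linear-time approximation algorithms for hybrid and overlapping graph clustering. In *ICML*, 2022.

Anand, A., Lee, E., Li, J., and Saranurak, T. Approximating small sparse cuts. In *STOC*, 2024. arXiv:2403.08983.

Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 63(2), 2016.

Arora, S., Rao, S., and Vazirani, U. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

Chang, A., Naor, A., and Ren, K. Random zero sets with local growth guarantees. Preprint, 2024.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

Feige, U. and Mahdian, M. Finding small balanced separators. In *STOC*, 2006.

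Feige, U., Hajiaghayi, M., and Lee, J. R. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Comput.*, 38(2), 2008.

Khandekar, R., Rao, S., and Vazirani, U. Graph partitioning using single commodity flows. *J. ACM*, 56(4), 2009.

Kolmogorov, V. A simpler and parallelizable $O(\sqrt{\log n})$-approximation algorithm for sparsest cut. arXiv:2307.00115, 2023.

Kolmogorov, V. and Spalding-Jamieson, J. Fast approximation algorithms for balanced edge and vertex separators. arXiv:2603.15782, 2026.

Lau, L. C., Tung, K. C., and Wang, R. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. In *SODA*, 2024.

Orecchia, L., Schulman, L. J., Vazirani, U. V., and Vishnoi, N. K. On partitioning graphs via single commodity flows. In *STOC*, 2008.

Sherman, J. Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. In *FOCS*, 2009.

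Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3), 1983.

Spalding-Jamieson, J. Optimal average distortion for non-expansive embeddings of Euclidean metrics into the line. arXiv:2610.41945, 2026.

van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

## A. Flow-Based Algorithms

### A.1. The `Route` Algorithm: Proof of Lemma 4

**The flow network.** We use the standard vertex splitting, as do Ameranis et al. (2022). Keep a node $v$ for each vertex, with an arc of capacity $p_v$ from the source and an arc of capacity $p'_v$ to the sink. For each cover function in $h$, add a layer consisting of:

- nodes $v_{\rm in},v_{\rm out}$, with infinite arcs $v\to v_{\rm in}$ and $v_{\rm out}\to v$;
- an arc $v_{\rm in}\to v_{\rm out}$ whose capacity is the cost of $v$;
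- arcs $u_{\rm out}\to v_{\rm in}$ and $v_{\rm out}\to u_{\rm in}$ for each edge $uv$, whose capacity is the cost of that edge.

An infinite capacity can be replaced by any number exceeding the sum of the finite ones.

**Cuts in the network.** Consider the cuts whose source side meets $V$ in $X$. We claim that the least possible contribution of a layer is the value of its cover function at $X$.

Given a cover $C$, put $v_{\rm in}$ on the source side when $v\in X\cup C$, and put $v_{\rm out}$ there when $v\in X\setminus C$. This cuts exactly the vertex arcs of $C$ and one arc for each uncovered edge of $\partial X$.

Conversely, given a finite cut, let $C$ contain the vertices whose vertex arc is cut. Suppose $uv$ is an edge with $u\in X\setminus C$ and $v\in\bar X\setminus C$. Then $u_{\rm in}$ and $u_{\rm out}$ are on the source side, while $v_{\rm out}$ and $v_{\rm in}$ are on the sink side. So the arc $u_{\rm out}\to v_{\rm in}$ is cut. This proves the claim.

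**The output.** Compute a maximum flow with a fixed deterministic routine. A minimum cut gives $U$ and its optimal covers. Decompose the flow into $O(m)$ paths, and let $D_{xy}$ be the amount that enters at $x$ and leaves at $y$. Dynamic trees compute these amounts in $O(m\log m)$ time (Sleator & Tarjan, 1983).

Property 1 is immediate, and property 2 is the max-flow min-cut theorem. For property 3, the claim provides arcs of total capacity $h(X)$ that meet every path from $X$ to $\bar X$. ∎

### A.2. The `TerminalCut` Algorithm

Scale $\nu,g,h$ together so that $\nu(V)=1$. Vectors and matrices below are indexed by the support of $\nu$.

**Quadratic forms.** For a symmetric form $Q(z)=\sum q_{xy}z_xz_y$ and vectors $v=(v_x)$, write $Q(v)=\sum q_{xy}\langle v_x,v_y\rangle$. We say that $Q$ has *width at most* $\Gamma$ if $\sum_y|q_{xy}|\le\Gamma\nu_x$ for all $x$. In that case

$$
\sum_{x,y}|q_{xy}|\,|z_x|\,|z_y|\le\Gamma\sum_x\nu_xz_x^2, \tag{10}
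$$

so the matrix $\widehat Q=(q_{xy}/\sqrt{\nu_x\nu_y})$ has norm at most $\Gamma$.

Let $L_D(z)=\sum D_{xy}(z_x-z_y)^2$. If $D$ comes from `Route`$(h,p,p')$ with $p,p'\le\nu$, then $L_D$ has width at most 4, and

$$
L_D(\mathbf 1_A)\le2h(A). \tag{11}
$$

**Parameters.** Let $\sigma=1/8$ and $c=2^{-11}b/3$. Fix $\kappa\in(0,1)$ with $\exp(-\sigma^2/(64\kappa^2))\le c^4/2$. Put

$$
\pi=c^{4R^2},\qquad\tau=C_1\sqrt{\log s},\qquad\Delta=\Big(\frac{\sigma R}{8\tau}\Big)^2,\qquad\eta=\frac{\Delta}{2R}.
$$

Choose the absolute constant $C_1$ so large that

$$
\Delta\le\kappa^2,\qquad e^{-\tau^2/2}\le\frac{\pi\Delta}{128s^2}. \tag{12}
$$

This is possible because $R^2\le\log s$, $1/\pi\le s^{O(1)}$ and $1/\Delta=O(\tau^2)$. Finally, let

$$
\Gamma=\frac4{c\eta}+\frac{96R}{\pi\Delta}\le2^{O(R^2)}\log s,\qquad\zeta=\frac1{8\Gamma^2}.
$$

**Rounds.** The algorithm runs for at most $N_0=\lceil4/c+32\Gamma^2\ln n\rceil$ rounds. Round $t$ produces a form $Q_t$. It begins by approximating the trace-one matrix

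$$
X_t\propto\exp\Big(-\zeta\sum_{i<t}\widehat Q_i\Big)
$$

by the Gram matrix of vectors $\sqrt{\nu_x}\,v_x\in\mathbb R^d$, normalized so that $\sum_x\nu_x\|v_x\|^2=1$. Section B.3 gives the details of this approximation.

The round then follows the first applicable case below. If it *finds* a set, the algorithm stops at the end of that round and returns the set. If no round finds a set, the algorithm fails.

**Case 1:** $\|\sum_x\nu_xv_x\|^2\ge3/4$. Use

$$
Q(z)=12\Big(\sum_x\nu_xz_x\Big)^2-8\sum_x\nu_xz_x^2.
$$

**Case 2:** $\sum_{x:\|v_x\|>4}\nu_x\|v_x\|^2\ge1/16$. Let $p$ and $p'$ be the restrictions of $\nu$ to $\{\|v_x\|>4\}$ and $\{\|v_x\|\le2\}$, respectively. Call `Route`$(g,p,p')$. If $|D|<p(V)$, its set $U$ is found, and $Q=0$. Otherwise use $Q=64L_D$.

**Case 3:** neither condition holds. Split $\Omega=[0,1)$ into intervals $I_x$ of length $\nu_x$, and put $v(\omega)=v_x$ for $\omega\in I_x$. We associate a partial map $M_u$ on $\Omega$ with each direction $u$.

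Suppose first that the first nonzero coordinate of $u$ is positive. Sort $\Omega$ by $\langle v(\omega),u\rangle$, and take its lowest and highest portions of measure $4b$. Call $u$ *good* if every projection in the high portion exceeds every projection in the low portion by at least $\sigma$.

For good $u$, remove the intervals of vertices outside $Z$ from both portions. Let $p,p'$ be the resulting measures on vertices, and call `Route`$(h,p,p')$. If $|D|<b$, its set is found. Otherwise put $D_u=D$. When $u$ is not good, or a set is found, put $D_u=0$.

Call a pair $(x,y)$ *short* if $\|v_x-v_y\|^2\le\eta$. For each short pair, $M_u$ translates a subinterval of $I_x$ of length $(D_u)_{xy}$ into $I_y$. By Lemma 4(1), we can choose the domains to be disjoint and the images to be disjoint.

For the opposite direction, use the same computation and set $D_{-u}=D_u^{\mathsf T}$ and $M_{-u}=M_u^{-1}$. Thus every $M_u$ is a measure-preserving partial injection, and

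$$
\langle v(M_u\omega)-v(\omega),u\rangle\ge\sigma\qquad\text{for }\omega\in\operatorname{dom}M_u. \tag{13}
$$

Let $\rho=1-1/R$. Draw independent standard Gaussian vectors $u_1,\xi_1,\dots,\xi_{R-1}$, and put

$$
u_{i+1}=\rho u_i+\sqrt{1-\rho^2}\,\xi_i.
$$

Each $u_i$ is standard Gaussian. Compute $M_{u_1},\dots,M_{u_R}$.

The *chain* from $\omega_0\in\Omega$ is given by $\omega_i=M_{u_i}\omega_{i-1}$. It is *complete* if all $R$ steps are defined. A complete chain visits the intervals of vertices $x_0,\dots,x_R\in Z$. Its *available forms* include

$$
P_i(z)=(z_{x_0}-z_{x_i})^2-\sum_{l=1}^R(z_{x_l}-z_{x_{l-1}})^2,\qquad1\le i\le R.
$$

Call a pair $\{x,y\}$ *exceptional* if $|\langle v_x-v_y,u_R\rangle|>\tau\|v_x-v_y\|$. If $\{x_0,x_R\}$ is exceptional, one further form is available:

$$
P_0(z)=z_{x_0}^2+z_{x_R}^2-\sum_{l=1}^R(z_{x_l}-z_{x_{l-1}})^2.
$$

Let $P^{\omega_0}$ be the first available form whose value at $v$ is at least $\Delta/2$. Put $P^{\omega_0}=0$ if there is none, or if the chain is incomplete. The round uses

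$$
Q=\frac{L_{D_{u_1}}}{c\eta}+\frac8{\pi\Delta}\int_\Omega P^{\omega_0}\,d\omega_0. \tag{14}
$$

## B. Analysis of `TerminalCut`: Proof of Theorem 5

### B.1. Chains of matchings

**Lemma 8.** *Suppose that $\operatorname{dom}M_u$ has expected measure at least $c$ for standard Gaussian $u$. Choose $\omega_0$ uniformly, and put $d_i=v(\omega_i)-v(\omega_0)$. With probability at least $\pi/2$, the chain is complete and*

$$
\max_i\|d_i\|>\kappa\qquad\text{or}\qquad\langle d_R,u_R\rangle\ge\sigma R/4.
$$

*Proof.* We first show that the chain is complete with probability at least $\pi$.

Let $\gamma$ be Gaussian measure, and define $T_\rho\psi(u)=\mathbb E_\xi\,\psi(\rho u+\sqrt{1-\rho^2}\,\xi)$. Reverse hypercontractivity (Borell, 1982) states that

$$
\|T_\rho\psi\|_{q}\ge\|\psi\|_{q'}\qquad\text{if }\psi\ge0,\quad q<q'<1,\quad\rho^2\le\frac{1-q'}{1-q},
$$

where $\|\psi\|_q=(\int\psi^q\,d\gamma)^{1/q}$. It applies with $q'=-q=\chi:=1/(2R)$, since $(1-\chi)/(1+\chi)\ge\rho$.

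Let $E_1,E_2$ be sets of the same Gaussian measure $a>0$, and let $0\le\psi\le1$. Two applications of Jensen's inequality give

$$
\mathbb E[\ln T_\rho\psi\mid E_1]\ge\ln\|T_\rho\psi\|_{-\chi}+\frac{\ln a}\chi
\ge\ln\|\psi\|_\chi+\frac{\ln a}\chi
\ge\mathbb E[\ln\psi\mid E_2]+4R\ln a. \tag{15}
$$

Let $\mathcal D=\{(\omega,u):\omega\in\operatorname{dom}M_u\}$ and $\mathcal I=\{(\omega,u):\omega\in\operatorname{im}M_u\}$. Since $M_{-u}=M_u^{-1}$, their sections at any $\omega$ have the same Gaussian measure $a(\omega)$. By hypothesis, $\bar a=\int a\ge c$.

Let $\psi_i(\omega,u)$ be the probability that the chain makes $i$ steps, given $\omega_0=\omega$ and $u_1=u$. Let $\Phi_i$ be the mean of $\ln\psi_i$ over $\mathcal D$. Then $\Phi_1=0$, and on $\mathcal D$,

$$
\psi_{i+1}(\omega,u)=\big(T_\rho\psi_i(M_u\omega,\cdot)\big)(u).
$$

The map $(\omega,u)\mapsto(M_u\omega,u)$ preserves measure and takes $\mathcal D$ onto $\mathcal I$. Hence $\Phi_{i+1}$ is the mean of $\ln T_\rho\psi_i$ over $\mathcal I$. Apply (15) to the sections of $\mathcal I$ and $\mathcal D$ at each $\omega$, and average with density $a(\omega)/\bar a$. By convexity of $a\ln a$,

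$$
\Phi_{i+1}\ge\Phi_i+\frac{4R}{\bar a}\int a\ln a\ge\Phi_i+4R\ln c.
$$

Jensen's inequality now bounds the probability of completion below by

$$
\bar a\,e^{\Phi_R}\ge c^{1+4R(R-1)}\ge\pi.
$$

Next we bound the projection. Along a complete chain, (13) gives $\langle d_1,u_1\rangle\ge\sigma$ and

$$
\langle d_{i+1},u_{i+1}\rangle\ge\rho\langle d_i,u_i\rangle+\sqrt{1-\rho^2}\,\langle d_i,\xi_i\rangle+\sigma.
$$

Put $d_i'=d_i$ if $\omega_i$ is defined and $\|d_i\|\le\kappa$, and put $d_i'=0$ otherwise. Define

$$
\Xi=\sqrt{1-\rho^2}\sum_{i=1}^{R-1}\rho^{R-1-i}\langle d_i',\xi_i\rangle.
$$

Since $\sum_{i=0}^{R-1}\rho^i\ge R/2$, a complete chain with all $\|d_i\|\le\kappa$ satisfies $\langle d_R,u_R\rangle\ge\sigma R/2+\Xi$.

The vector $d_i'$ is determined before $\xi_i$ is drawn. So each term of $\Xi$ is conditionally a centered Gaussian of variance at most $2\kappa^2/R$. The exponential moment bound gives

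$$
\Pr[\Xi\le-\sigma R/4]\le\exp\Big(-\frac{\sigma^2R^2}{64\kappa^2}\Big)\le\frac\pi2.
$$

Subtracting this from the probability of completion proves the lemma. ∎

### B.2. The effect of one round

**Lemma 9.** *In Case 3, a standard Gaussian direction is good with probability at least $2^{-11}$.*

*Proof.* Let $K=\{x:\|v_x\|\le4\}$, and let $\bar v$ be the $\nu$-mean of $v$ on $K$. Then $\nu(K)\ge15/16$ and $\|\bar v\|^2\le16/15$. Consequently, $\|v_x-\bar v\|^2\le2\|v_x\|^2$ outside $K$.

Since Case 1 does not apply, $\sum_x\nu_x\|v_x-\bar v\|^2\ge1/4$. Since Case 2 does not apply, the vertices outside $K$ contribute at most $1/8$ to this sum. Thus

$$
\sum_{x,y\in K}\nu_x\nu_y\|v_x-v_y\|^2=2\nu(K)\sum_{x\in K}\nu_x\|v_x-\bar v\|^2\ge\frac{15}{64}.
$$

Distances in $K$ are at most 8. It follows that the pairs at distance at least $1/4$ have $(\nu\times\nu)$-measure at least $2^{-9}$.

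The projections of any such pair differ by at least $\sigma$ with probability at least $1/2$. Hence, with probability at least $2^{-11}$, the pairs whose projections differ by at least $\sigma$ have measure at least $2^{-11}$. If $u$ is not good, every such pair meets the low or the high portion, so their measure is at most $16b=2^{-12}$. ∎

**Lemma 10.** *Every set found satisfies (i) or (ii) of Theorem 5, and $Q$ always has width at most $\Gamma$. If $A$ satisfies (5) and $c_0$ is small enough, then for any fixed vectors $v$ with $\sum_x\nu_x\|v_x\|^2=1$,*

$$
\mathbb E\,Q(v)+\frac1c\Pr[\text{a set is found}]\ge1,\qquad\mathbb E\,Q(\mathbf 1_A)\le\frac{\nu(A)}4. \tag{16}
$$

*Proof.* Note that $\Gamma\ge256$.

In Case 1, the width is at most 20. Also $Q(v)\ge1$ and $Q(\mathbf 1_A)=12\nu(A)(\nu(A)-2/3)\le0$.

In Case 2, Markov's inequality gives $p(V)\le1/16$ and $p'(V)\ge3/4$. If $|D|<p(V)$, Lemma 4(2) implies $g(U)<\min\{p(U),p'(\bar U)\}\le\underline\nu(U)$, which is (i).

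Otherwise all of $p$ is routed. Every routed pair has $\|v_x-v_y\|\ge\|v_x\|/2$, so $Q(v)\ge1$. The width is at most 256, and (11) gives $Q(\mathbf 1_A)\le128g(A)\le\nu(A)/4$.

Now consider Case 3. Both $p$ and $p'$ have total mass at least $2b$. If $|D|<b$, Lemma 4(2) shows that $p(U)$ and $p'(\bar U)$ both exceed $h(U)+b$. This is (ii).

*Width.* Each position of a chain contributes at most 6 to the absolute row sum of its vertex. Each map $\omega_0\mapsto\omega_i$ is injective and measure-preserving. Hence the integral in (14) has width at most $6(R+1)\le12R$, and $Q$ has width at most $\Gamma$.

*Value on $A$.* Each $P_i$ with $i\ge1$ is nonpositive on $\mathbf 1_A$, by the triangle inequality. So is $P_0$, unless both endpoints lie in $A$, in which case its value is at most 2.

Thus the integral in (14) can be positive on $\mathbf 1_A$ only if $A\cap Z$ contains an exceptional pair. By a union bound, this has probability at most $s^2e^{-\tau^2/2}$. Even then, only chains starting in $A$ contribute positively, so the integral is at most $2\nu(A)$. By (11) and (12),

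$$
\mathbb E\,Q(\mathbf 1_A)\le\frac{2h(A)}{c\eta}+\frac{16s^2e^{-\tau^2/2}}{\pi\Delta}\,\nu(A)\le\frac{2h(A)}{c\eta}+\frac{\nu(A)}8.
$$

Since $\eta=\sigma^2R/(128C_1^2\log s)$, condition (5) makes this at most $\nu(A)/4$ for small $c_0$.

*Value on $v$.* Both terms of (14) are nonnegative at $v$. Every good direction either finds a set or routes mass at least $b$. By Lemma 9, at least one of the following three quantities is therefore at least $c$:

- the probability that a set is found;
- the expected mass of $D_{u_1}$ on pairs that are not short;
- the expected mass of $D_{u_1}$ on short pairs.

In the first case, (16) is immediate. In the second, $\mathbb E\,L_{D_{u_1}}(v)\ge c\eta$, which also suffices. In the third, Lemma 8 applies.

Discard the complete chains having an endpoint $x$ with $|\langle v_x,u_R\rangle|>\tau\|v_x\|$. For fixed directions, their measure is at most twice the $\nu$-measure of such vertices. Their total probability is therefore at most $4e^{-\tau^2/2}\le\pi/4$. The remaining chains from Lemma 8 have probability at least $\pi/4$.

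We claim that each remaining chain has an available form of value at least $\Delta/2$. The sum subtracted in every form is at most $R\eta=\Delta/2$. If $\|d_i\|>\kappa$ for some $i$, then $P_i$ suffices by (12).

Otherwise $\langle d_R,u_R\rangle\ge\sigma R/4=2\tau\sqrt\Delta$. If the endpoints do not form an exceptional pair, then $\|d_R\|\ge2\sqrt\Delta$, and $P_R$ suffices. If they do, some endpoint $x$ has $|\langle v_x,u_R\rangle|\ge\tau\sqrt\Delta$. The chain was not discarded, so $\|v_x\|^2\ge\Delta$, and $P_0$ suffices.

It follows that $\mathbb E\,Q(v)\ge\frac8{\pi\Delta}\cdot\frac\pi4\cdot\frac\Delta2=1$. ∎

### B.3. Proof of Theorem 5

**Computing the vectors.** We use the sketch of Arora & Kale (2016). Let $\xi=1/(24\Gamma)$ and $\Sigma=\zeta\sum_{i<t}\widehat Q_i$, so that $\|\Sigma\|\le N_0$. A Taylor polynomial of degree $O(N_0+\log(1/\xi))$ approximates every eigenvalue of $e^{-\Sigma/2}$ with relative error at most $\xi/100$.

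Multiply this polynomial by a Gaussian matrix with $d=O(\xi^{-2}\log(n/\xi))$ columns, and scale the product to unit Frobenius norm. Let its rows be $\sqrt{\nu_x}\,v_x$. By the Johnson–Lindenstrauss lemma, with probability at least $1-\xi$, all pairs satisfy

$$
\big|\sqrt{\nu_x\nu_y}\,\langle v_x,v_y\rangle-(X_t)_{xy}\big|\le\xi\sqrt{(X_t)_{xx}(X_t)_{yy}}.
$$

On this event, (10) gives $|Q(v)-\langle\widehat Q,X_t\rangle|\le\xi\Gamma$ for every form of width at most $\Gamma$. Off the event, the difference is at most $2\Gamma$. The expected error in a round is therefore at most $3\xi\Gamma=1/8$.

**Number of rounds.** Let $N\le N_0$ be the number of rounds executed. The matrix multiplicative-weights inequality (Arora & Kale, 2016) states that, for symmetric matrices of norm at most $\Gamma\le1/\zeta$,

$$
\sum_{t\le N}\langle\widehat Q_t,X_t\rangle\le\lambda_{\min}\Big(\sum_{t\le N}\widehat Q_t\Big)+\zeta\Gamma^2N+\frac{\ln n}\zeta.
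$$

This holds for every outcome of the random choices. Testing with the vector $(\sqrt{\nu_x}\,\mathbf 1_A(x))_x$ bounds the least eigenvalue by $\sum_{t\le N}Q_t(\mathbf 1_A)/\nu(A)$.

The event $\{t\le N\}$ is determined before round $t$, and at most one round finds a set. We can therefore sum (16) and the sketching errors over the executed rounds to obtain

$$
\mathbb EN-\frac1c-\frac{\mathbb EN}8\le\frac{\mathbb EN}4+\frac{\mathbb EN}8+8\Gamma^2\ln n.
$$

Hence $\mathbb EN\le2/c+16\Gamma^2\ln n\le N_0/2$. Failure requires $N=N_0$, which has probability at most $1/2$ by Markov's inequality.

**Running time.** A round calls `Route` at most $R$ times. Each $M_u$ has $O(m)$ pieces. Since the maps are injective, each step of their composition adds only $O(m)$ breakpoints. Thus (14) is computed from $O(Rm)$ chains of length $R$.

Every $\widehat Q_t$ can be applied to a vector in $O(R^2m)$ time, including the diagonal-plus-rank-one matrix of Case 1. The total additional time is $m\cdot\mathrm{poly}(\Gamma,\log n)=m\,2^{O(R^2)}\mathrm{polylog}(ns)$. ∎

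## C. Other Proofs

*Proof of Corollary 2.* If the boundary has zero cost, (1) gives both claims. Otherwise, take a charging of minimum entropy in decreasing order, and let $p_i=\ell_i/\sum_j\ell_j$. Then $p_i\le1/i$, so

$$
\sum_ip_i\log2i\le1+H.
$$

Jensen's inequality gives $\sum_ip_i\sqrt{\log2i}\le\sqrt{1+H}$. Substituting these two bounds in (1) proves (2).

For (3), list the overlap vertices first. Their charges are multiplied by at most $\alpha(r)$, and the edge charges by at most $\alpha(n)$. ∎

*Proof of Theorem 3.* Run Theorem 1 for all powers of two $\lambda$ between $1/\mathrm{poly}(nW)$ and $\mathrm{poly}(nW)$, scaling $w$ and $\lambda$ together to keep the costs integral. Let $C\ge1$ bound the constants in (3). Among the outputs with $q_V\le2C\alpha(r)\epsilon$, return one that minimizes $q_E$.

Let $q^\star$ be the least value of $q_E$ among the partitions allowed in the statement. By (3), the output for each $\lambda$ satisfies

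$$
q_E+\lambda q_V\le C\big(\alpha(n)q^\star+\alpha(r)\lambda\epsilon\big).
$$

If $q^\star>0$, then $1/\mu(V)\le q^\star\le w(E)$. So some tested $\lambda$ has $\alpha(n)q^\star\le\alpha(r)\lambda\epsilon\le2\alpha(n)q^\star$. Its output satisfies $q_V\le2C\alpha(r)\epsilon$ and $q_E\le3C\alpha(n)q^\star$.

If $q^\star=0$, take a tested $\lambda$ with $C\alpha(r)\lambda\epsilon<1/\mu(V)$. Its output has $q_V\le C\alpha(r)\epsilon$ and $q_E<1/\mu(V)$. Since the edge weights are integers, $q_E=0$. ∎
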